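# A Sharp Convergence Rate for the Proximal Stochastic Denoising Regularization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** SNORE Prox restores an image by alternating a stochastic denoising step and a proximal step on the data-fidelity. Renaud, Hermant and Papadakis proved that $N$ iterations bring the squared gradient of its non-convex objective down to order $N^{-1/2}$. We improve this rate to $N^{-4/7}$, with high probability and up to logarithmic factors, when the data-fidelity has a Lipschitz Hessian. This covers every linear inverse problem with Gaussian noise. The update is unchanged, and nothing more is asked of the denoiser. With a constant step-size, the rate holds for a local average of the iterates and does not depend on the smoothness constant of the data-fidelity. With periodic step-sizes, it holds for one of the iterates. We also prove that no prescribed step-sizes and no averaging can improve the exponent $4/7$. For a $\nu$-Hölder Hessian, the exact exponent is $(2+2\nu)/(4+3\nu)$.

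**Keywords:** plug-and-play, stochastic proximal gradient, complexity, lower bounds

## 1 Introduction

**Image restoration.** An image $x\in\mathbb R^d$ is commonly estimated from a degraded observation $y$ by solving
$$\min_{x\in\mathbb R^d}F(x):=f(x)+\lambda g(x),$$
where $f$ measures the fit to $y$, $g$ is a regularization and $\lambda>0$. For a linear operator $A$ and Gaussian noise of level $\sigma_y$, $f$ is proportional to $\|Ax-y\|^2/\sigma_y^2$. Its smoothness constant $M$ is therefore large when the noise is low.

Stochastic denoising regularization [17] builds $g$ from a denoiser $D_\sigma$ that is fed with noisy copies of the current image. Its proximal version reads
$$x_{k+1}=\operatorname{Prox}_{\delta_kf}\Big(x_k-\frac{\delta_k\lambda}{\sigma^2}\big(x_k-D_\sigma(x_k+\sigma z_{k+1})\big)\Big),\tag{SNORE Prox}$$
with independent $z_k\sim\mathcal N(0,I_d)$.

**The known rate is $N^{-1/2}$.** Renaud, Hermant and Papadakis [16] treat this scheme as a Stochastic Proximal Gradient Descent (SPGD). For $f$ weakly convex and $M$-smooth, their main estimate is
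$$\sum_{k\le N}\delta_k\,\mathbb E\|\nabla F(x_k)\|^2\le C_1\big(F(x_0)-F^*\big)+C_2\sum_{k\le N}\delta_k^2,$$
where $C_2$ grows at least linearly with $M$. A constant step-size $\delta$ thus leaves an error of order $\delta$. Reaching $\|\nabla F\|\le\varepsilon$ takes $O(\varepsilon^{-4})$ iterations.

The same exponent appears for SPGD with large batches [10], for the Moreau envelope [4], and for variants based on momentum [8] or on the normal map [15]. It is optimal for general smooth objectives and noise of bounded variance [1]. Almost sure stationarity is proved in [14] for SPGD and in [11] for annealed SNORE, without a faster rate.

**Faster rates exist for other algorithms.** For stochastic gradient descent (SGD) with a Lipschitz Hessian, Fang, Lin and Zhang [7] obtain $\tilde O(\varepsilon^{-7/2})$ for an average of iterates. Their theorem is the closest to ours. It also gives second-order stationarity, but it assumes bounded, dispersive noise and has no proximal step. Normalized momentum reaches the same exponent [3]. Variance reduction reaches $\varepsilon^{-3}$ by changing the update and evaluating each sample at two points [6, 19].

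On the negative side, Drori and Shamir [5] show that the iterates of SGD with standard step-sizes need $\varepsilon^{-4}$ iterations, even on quadratics. We know of no earlier lower bound that matches the exponent $7/2$ for all step-sizes.

| Reference | Scheme | Lipschitz Hessian | Output | Iterations |
|---|---|---|---|---|
| [16] | SNORE Prox | no | iterate | $O(\varepsilon^{-4})$, depends on $M$ |
| [4, 8, 15] | SPGD and variants | no | iterate or nearby point | $O(\varepsilon^{-4})$ |
| [7] | SGD | for $F$ | average | $\tilde O(\varepsilon^{-7/2})$ |
| this paper | SNORE Prox | for $f$ | average or iterate | $\tilde O(\varepsilon^{-7/2})$ |
| this paper | SNORE Prox, any step-sizes | for $f$ | any convex combination | $\Omega(\varepsilon^{-7/2})$ |

*Table 1. Cost of finding a point with gradient norm at most $\varepsilon$.*

**Contributions.** **(a)** In Section 2, we show that the injected noise makes $\nabla^2g$ Lipschitz, and we prove a descent inequality that pays for the noise only once over many iterations (Lemma 4). **(b)** In Section 3, we lower the constant step-size error from $\delta$ to $\delta^{4/3}$ by local averaging (Proposition 1). We then remove the averaging (Proposition 2) and deduce the rate $N^{-4/7}$ (Theorem 1). To our knowledge, this rate for a non-averaged iterate is new even for SGD. **(c)** In Section 4, we prove a matching lower bound in every dimension $d\ge2$ (Theorem 2). It also shows that the exponent $1/2$ cannot be improved under the assumptions of [16] alone.

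We borrow two ideas from [7]: cutting the trajectory when it leaves a ball (see also [13]), and splitting a frozen Hessian according to the sign of its eigenvalues. Geometric and cyclic step-sizes are classical [9, 18].

## 2 Convergence analysis: residuals

This section relates the decrease of $F$ to the residual $\|x_k-x_j\|$ over one or several iterations. The point $x_0$ and the positive step-sizes are deterministic. We write $\mathcal F_k$ for the $\sigma$-algebra generated by $z_1,\dots,z_k$, and $c,C$ for positive numerical constants. The first two assumptions come from [16].

**Assumption 1.** $D_\sigma=I_d-\nabla h_\sigma$ for some potential $h_\sigma$.

**Assumption 2.** (a) $D_\sigma$ is $L$-Lipschitz, with $L>0$. (b) $f$ is differentiable and $\rho$-weakly convex. (c) $F\ge F^*$ for some $F^*\in\mathbb R$.

Gradient-step denoisers [12] satisfy Assumption 1 by design. The regularization is $g(x)=\sigma^{-2}\,\mathbb E\,h_\sigma(x+\sigma z)$, and $\nabla g(x)=\sigma^{-2}(x-\mathbb E\,D_\sigma(x+\sigma z))$ is $(L+1)/\sigma^2$-Lipschitz. We set
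$$\ell=\frac{\lambda(L+1)}{\sigma^2}+\rho,\qquad s=\frac{\lambda L}{\sigma},$$
and fix $\Delta\ge F(x_0)-F^*$. As in [16], the step-sizes satisfy $\delta_k\le\delta\le1/\ell$. By optimality of the proximal point,
$$x_{k+1}-x_k=-\delta_k\big(\nabla F(x_{k+1})+\zeta_k+\omega_k\big),\tag{1}$$
where
$$\zeta_k=\frac{\lambda}{\sigma^2}\big(\mathbb E_zD_\sigma(x_k+\sigma z)-D_\sigma(x_k+\sigma z_{k+1})\big),\qquad \omega_k=\lambda\big(\nabla g(x_k)-\nabla g(x_{k+1})\big).$$
Note that $\|\omega_k\|\le\ell\|x_{k+1}-x_k\|$.

For $\nu\in(0,1]$, we call a function *$(\nu,H)$-regular* if its Hessian is $\nu$-Hölder with constant $H$ in operator norm. We call it *$(0,H)$-regular* if its gradient is $H$-Lipschitz.

**Assumption 3.** $f$ is $(\nu,H_f)$-regular for some $\nu\in[0,1]$.

The case $\nu=0$ is the setting of [16]. A quadratic data-fidelity, as in inpainting, deblurring or super-resolution, has $\nu=1$ and $H_f=0$, however large $M$ is. The regularization needs no such assumption.

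**Lemma 1.** *Under Assumptions 1–3, $F$ is $(\nu,H)$-regular with $H=H_f+2\lambda(L+1)/\sigma^{2+\nu}$.*

*Proof.* The case $\nu=0$ is clear. Otherwise, let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_d)$. The Jacobian $\nabla D_\sigma$ exists almost everywhere and has norm at most $L$, and $\nabla^2g=\sigma^{-2}(I_d-\varphi\star\nabla D_\sigma)$. We conclude with
$$\|\varphi(x-\cdot)-\varphi(x'-\cdot)\|_{L^1}\le\min(2,\|x-x'\|/\sigma)\le2(\|x-x'\|/\sigma)^\nu.\qquad\square$$

From now on, $H>0$ is any constant for which $F$ is $(\nu,H)$-regular. Let $Q(x)=\nabla^2F(x)$ if $\nu>0$, and $Q(x)=0$ if $\nu=0$. Then $Q(x)\succeq-\ell I_d$, and for all $x,u$,
$$\|\nabla F(x+u)-\nabla F(x)-Q(x)u\|\le H\|u\|^{1+\nu},\tag{2}$$
$$F(x+u)-F(x)\le\langle\nabla F(x),u\rangle+\tfrac12\langle u,Q(x)u\rangle+H\|u\|^{2+\nu}.\tag{3}$$

We turn to the noise. Fix a number of iterations $N$ and a failure probability $p\in(0,1)$, and put
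$$v^2=s^2\big(2d+4\log(4N^2/p)\big).$$
A *normalized sum* is a random vector $X=\sum_{i=j}^{k-1}W_i\zeta_i$, where $j<k$ are deterministic and the $W_i$ are symmetric $\mathcal F_j$-measurable matrices with $\sum_iW_i^2\preceq I_d$.

**Lemma 2.** *Under Assumptions 1 and 2, every normalized sum satisfies $\mathbb P(\|X\|>v)\le p/(4N^2)$.*

The factor $d$ cannot be avoided, since $\mathbb E\|\zeta_k\|^2=s^2d$ for $D_\sigma=I_d$. It should also be included in the variance estimate of [16].

*Proof.* Given $\mathcal F_i$, the variable $\langle a,\zeta_i\rangle$ is a centered $s\|a\|$-Lipschitz function of $z_{i+1}$. A centered $\kappa$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\mathbb Ee^\phi\le e^{\kappa^2/2}$ [2, Theorem 5.5]. Successive conditioning gives $\mathbb Ee^{\langle a,X\rangle}\le e^{s^2\|a\|^2/2}$ for all $a\in\mathbb R^d$.

Take $a=Z/(\sqrt2s)$ with $Z$ an independent standard Gaussian vector, and integrate over $Z$. This yields $\mathbb Ee^{\|X\|^2/(4s^2)}\le\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$. Markov's inequality concludes. $\square$

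We now linearize (1). Suppose that, for some $j<k$ and $R,r>0$,
$$\|x_i-x_j\|\le R\quad\text{and}\quad\|x_i-x_{i-1}\|\le r\qquad\text{for all }j<i\le k.\tag{4}$$
Split $Q=Q(x_j)$ into its positive and negative parts, $Q=Q_+-Q_-$. Since $\|Q_-\|\le\ell$, relations (1) and (2) give, for $j\le i<k$,
$$x_{i+1}-x_i=-\delta_i\big(\nabla F(x_j)+Q_+(x_{i+1}-x_j)-Q_-(x_i-x_j)+\zeta_i+e_i\big),\tag{5}$$
with $\|e_i\|\le\beta:=HR^{1+\nu}+2\ell r$. In an eigenbasis of $Q$, each coordinate of (5) is solved by the next lemma.

**Lemma 3.** *Let $a,G,\eta_0,\dots,\eta_{n-1}$ be real numbers, $u_0=0$, and*
$$u_{i+1}-u_i=-\delta_i(G+a_+u_{i+1}-a_-u_i+\eta_i),\qquad0\le i<n.$$
*Define*
$$\pi_i=\delta_i\prod_{l=i}^{n-1}(1+\delta_l|a|)^{-1}\ \text{ if }a\ge0,\qquad\pi_i=\delta_i\prod_{l=0}^{i}(1+\delta_l|a|)^{-1}\ \text{ if }a<0,$$
*and put $b=\sum_i\pi_i$, $t=\sum_i\delta_i$, $P=\prod_i(1+\delta_i|a|)^{-1}$ and $E=\sum_i\pi_i\eta_i$. Then $|a|b=1-P$, $Pt\le b\le t$, and*
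$$G+a_+u_n=-\frac{Pu_n+E}{b},\tag{6}$$
$$Gu_n+\frac a2u_n^2\le-\frac{u_n^2}{4t}+\frac{E^2}{b}.\tag{7}$$

*Proof.* The bounds on $b$ follow from $P\delta_i\le\pi_i\le\delta_i$.

If $a\ge0$, let $P_i=\prod_{l\ge i}(1+\delta_la)^{-1}$. If $a<0$, let $P_i=\prod_{l<i}(1+\delta_l|a|)^{-1}$. In both cases,
$$P_{i+1}-P_i=a\pi_i,\qquad P_{i+1}u_{i+1}=P_iu_i-\pi_i(G+\eta_i).$$
Summing gives $|a|b=1-P$ and $P_nu_n=-bG-E$. As $P_n=P+a_+b$, this is (6). Finally,
$$Gu_n+\frac a2u_n^2=(G+a_+u_n)u_n-\frac{|a|}2u_n^2=-\frac{(1+P)u_n^2}{2b}-\frac{u_nE}b\le-\frac{u_n^2}{4b}+\frac{E^2}b.\qquad\square$$

**Lemma 4.** *Let Assumptions 1–3 hold.*

*(i) For all $k$,*
$$F(x_{k+1})\le F(x_k)-\frac{\|x_{k+1}-x_k\|^2}{4\delta}+\delta\|\zeta_k\|^2.$$

*(ii) For all $j<k$, there is a normalized sum $X_{j,k}$ such that, on the event (4) and with $t=\sum_{i=j}^{k-1}\delta_i$,*
$$F(x_k)\le F(x_j)-\frac{\|x_k-x_j\|^2}{4t}+2\delta\|X_{j,k}\|^2+2t\beta^2+HR^{2+\nu}.$$

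Appendix A contains the proof. Summing (i) over $k-j$ iterations costs $(k-j)\delta v^2$ in noise, whereas (ii) costs only $2\delta v^2$. The faster rate comes from this difference.

## 3 Convergence analysis: critical points

We first show that the iterates must soon spend a long time in a small ball (subsection 3.1). We extract an almost critical point from such a stay, with constant step-sizes (subsection 3.2) and with periodic ones (subsection 3.3). Subsection 3.4 tunes the parameters.

### 3.1 Main technical result

Let $K\ge1$ be an integer, and set
$$R=12\,\delta v\sqrt K,\qquad r=6\,\delta v,\qquad\varepsilon_0=v/\sqrt K.$$
We cut the trajectory into *episodes*, the first of which starts at index $0$. An episode started at $j$ is *interrupted* at the first $k\in\{j+1,\dots,j+K\}$ such that $\|x_k-x_j\|>R$ or $\|x_k-x_{k-1}\|>r$. The next episode then starts at $k$. If there is no such $k$, the episode is *calm* and ends at $j+K$. Episodes can be tracked during the run and have no effect on the iterates.

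**Assumption 4.** The parameters satisfy
$$HR^{2+\nu}\le\delta v^2,\qquad24\,\ell\delta\sqrt K\le1,\qquad K\Big(1+\frac{\Delta}{3\delta v^2}\Big)\le N.$$

The first two conditions keep the linearization error small:
$$HR^{1+\nu}\le\varepsilon_0/12,\qquad\ell r\le\varepsilon_0/4,\qquad\beta\le\varepsilon_0.\tag{8}$$

**Lemma 5.** *Under Assumptions 1–4, for any step-sizes $\delta_k\le\delta$, a calm episode ends by iteration $N$ with probability at least $1-p/2$.*

*Proof.* By Lemma 2, with probability at least $1-p/2$, all the vectors $\zeta_k$ with $k<N$ and $X_{j,k}$ with $j<k\le N$ have norm at most $v$. We work on this event.

Consider an episode started at $j$ and interrupted at $k\le N$. Property (4) holds up to index $k-1$. We apply Lemma 4(ii) from $j$ to $k-1$ if $k-1>j$, and Lemma 4(i) to the last step. Since $t\le K\delta$ and $K\delta\beta^2\le\delta v^2$,
$$F(x_k)-F(x_j)\le-\frac{\|x_{k-1}-x_j\|^2}{4K\delta}-\frac{\|x_k-x_{k-1}\|^2}{4\delta}+6\delta v^2.$$
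Either $\|x_k-x_{k-1}\|>6\delta v$, or $\|x_{k-1}-x_j\|>R-r\ge6\delta v\sqrt K$. In both cases one of the two fractions exceeds $9\delta v^2$. Hence $F(x_k)\le F(x_j)-3\delta v^2$.

Let $I=\lfloor\Delta/(3\delta v^2)\rfloor+1$. If the first $I$ episodes were all interrupted, they would end by iteration $IK\le N$, and $F$ would decrease by more than $\Delta$. This is impossible. $\square$

### 3.2 A smaller critical point neighborhood with constant step-size

Let $\bar x=\frac1K\sum_{i=j+1}^{j+K}x_i$, where $j$ is the start of the first calm episode.

**Proposition 1 (Constant step-sizes).** *Under Assumptions 1–4 with $\delta_k=\delta$, with probability at least $1-p$, the point $\bar x$ is available by iteration $N$ and $\|\nabla F(\bar x)\|\le14v/\sqrt K$. If $K$ is the largest integer allowed by Assumption 4, this gives*
$$\|\nabla F(\bar x)\|^2\le C\Big(\frac{\Delta}{\delta N}+H^{\frac2{2+\nu}}(\delta v^2)^{\frac{2+2\nu}{2+\nu}}+\ell^2\delta^2v^2+\frac{v^2}N\Big).$$

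For $\nu=1$, the error due to the step-size is of order $\delta^{4/3}$, against $\delta$ in [16, Proposition 1]. The constant $M$ does not appear.

*Proof.* We add to the event of Lemma 5 the bounds $\|K^{-1/2}\sum_{i=j}^{j+K-1}\zeta_i\|\le v$ for all $j\le N-K$. By Lemma 2, the total failure probability is at most $p$. Summing (1) over the calm episode gives
$$\Big\|\frac1K\sum_{i=j+1}^{j+K}\nabla F(x_i)\Big\|\le\frac R{K\delta}+\varepsilon_0+\ell r\le\Big(13+\frac14\Big)\varepsilon_0.$$
By (2) at $x_j$, this mean differs from $\nabla F(\bar x)$ by at most $2HR^{1+\nu}\le\varepsilon_0/6$. This proves the first claim.

The three conditions of Assumption 4 say that $v^2/K$ is at least
$$144H^{\frac2{2+\nu}}(\delta v^2)^{\frac{2+2\nu}{2+\nu}},\qquad576\,\ell^2\delta^2v^2,\qquad\frac{v^2}N+\frac\Delta{3\delta N},$$
respectively. For the largest admissible $K$, $v^2/K$ is at most twice the maximum of these numbers. $\square$

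*Remark 1.* Without averaging, the mean squared gradient does stay of order $\delta$. For $d=1$, $D_\sigma=I_d$ and $f(x)=Mx^2/2$, the scheme is $x_{k+1}=(x_k+\delta sz_{k+1})/(1+\delta M)$. Hence $\mathbb E|F'(x_k)|^2\to s^2M\delta/(2+M\delta)$.

### 3.3 Almost critical iterates with periodic step-sizes

The averaging can be replaced by periodically lowering the step-size. As in [16], we now assume that $f$ is $M$-smooth. Put
$$L_F=M+\ell,\qquad J=\log(e+NL_F/\ell).$$
Let $K=4n$ with $n$ even and $n\ge4J$, and define
$$\theta=\frac{4J}n,\qquad\gamma_i=\min\Big(\delta,\frac{\theta(1+\theta)^{i-1}}{L_F}\Big),\quad1\le i\le n.$$
The step-sizes repeat the pattern $\gamma_n,\dots,\gamma_1,\gamma_1,\dots,\gamma_n$. The indices $n,3n,5n,\dots$ are the *centers* of the periods.

**Proposition 2 (Periodic step-sizes).** *Let Assumptions 1–4 hold, with $f$ $M$-smooth and the step-sizes above. With probability at least $1-p$, the first calm episode ends by iteration $N$ and contains a full period, whose center $m$ satisfies*
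$$\|\nabla F(x_m)\|\le400\,v\sqrt{J/K}.$$

The steps before $m$ control the directions of positive curvature. The steps after $m$ control those of negative curvature, because a large gradient there would drive the iterates out of the ball.

*Proof.* **The step-sizes.** Let $t_i=\gamma_1+\dots+\gamma_i$ and $t=t_n$. Up to and including the first index where $\gamma_i=\delta$, we have $t_{i-1}+1/L_F=(1+\theta)^{i-1}/L_F$. After that index, $\gamma_i$ is constant while $t_i$ grows. Therefore
$$\gamma_i\le\theta\,(t_i+1/L_F)\qquad\text{for all }i.\tag{9}$$
Since $\theta\le1$, we have $\theta(1+\theta)^{n/2}\ge\theta e^J\ge L_F/\ell\ge\delta L_F$. Thus $\gamma_i=\delta$ for $i>n/2$, and $t\ge n\delta/2$.

**The weights.** Fix a center $m\le N-n$ and an index $j\le m-n$. Every eigenvalue $a$ of $Q=Q(x_j)$ satisfies $|a|\le L_F$. Form the quantities of Lemma 3 with the steps $m-n,\dots,m-1$ if $a\ge0$, and with the steps $m,\dots,m+n-1$ if $a<0$. Let $c_k(a)=\pi_k/b$ for these steps, and $c_k(a)=0$ for all others. Then $\sum_kc_k(a)=1$.

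If step $k$ is the $i$-th one counted from the center, then $\pi_k\le\gamma_i/(1+|a|t_i)$. Moreover $1/b=|a|+P/b\le|a|+1/t$. With (9), we get
$$0\le c_k(a)\le\frac{\gamma_i}{t_i+1/L_F}+\frac{\gamma_i}t\le\theta+\frac2n\le\frac{6J}n.$$
It follows that $\sqrt{n/(6J)}\sum_kc_k(Q)\zeta_k$ is a normalized sum. There are at most $N^2$ pairs $(j,m)$. So, with probability at least $1-p$, the conclusion of Lemma 5 holds and every pair satisfies
$$\Big\|\sum_kc_k(Q)\zeta_k\Big\|\le\sqrt{24J}\,\varepsilon_0.$$

**The gradient.** Now let $j$ be the start of the first calm episode. Its $4n$ steps contain a full period, with center $m$. Let $G_m=\nabla F(x_j)+Q(x_m-x_j)$.

We apply (6) to each coordinate of (5), with the origin at $x_{m-n}$ if $a\ge0$ and at $x_m$ if $a<0$. In both cases the left side of (6) is the corresponding coordinate of $G_m$. Since $P/b\le1/t$,
$$\|G_m\|\le\frac{\|x_m-x_{m-n}\|+\|x_{m+n}-x_m\|}t+\Big\|\sum_kc_k(Q)\zeta_k\Big\|+\Big\|\sum_kc_k(Q)e_k\Big\|.$$
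The first term is at most $4R/t\le384\,\varepsilon_0$. Jensen's inequality in each coordinate bounds the square of the last term by
$$\frac{6J}n\sum_{k=m-n}^{m+n-1}\|e_k\|^2\le12J\varepsilon_0^2.$$
Finally, $\|\nabla F(x_m)-G_m\|\le\varepsilon_0/12$ by (2) and (8). As $J\ge1$, these bounds add up to at most $400\sqrt J\,\varepsilon_0$. $\square$

### 3.4 Rate of convergence

**Theorem 1.** *Let Assumptions 1–3 hold, let $0<\varepsilon\le v$, and suppose that*
$$N\ge C\left(\frac{H^{\frac1{1+\nu}}\Delta v^2}{\varepsilon^{3+\frac1{1+\nu}}}+\frac{\ell\Delta v}{\varepsilon^3}+\frac{v^2}{\varepsilon^2}\right)\tag{10}$$
*for a large enough numerical constant $C$.*

*(a) For a suitable $K$ and a suitable constant step-size, $N$ iterations of SNORE Prox give $\|\nabla F(\bar x)\|\le\varepsilon$ with probability at least $1-p$.*

*(b) If moreover $f$ is $M$-smooth and $J\varepsilon^2\le v^2$, suitable periodic step-sizes give $\min_{k\le N}\|\nabla F(x_k)\|\le\varepsilon\sqrt J$ with probability at least $1-p$.*

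*Proof.* Let $K$ be the smallest multiple of $8$ with $K\ge(400v/\varepsilon)^2$. Let $\delta$ be the largest number satisfying the first two conditions of Assumption 4, that is,
$$\frac1{\delta v^2}=\max\left\{H^{\frac1{1+\nu}}\Big(\frac{12\sqrt K}v\Big)^{\frac{2+\nu}{1+\nu}},\ \frac{24\ell\sqrt K}{v^2}\right\}.$$
Since $\sqrt K\le401v/\varepsilon$, the third condition follows from (10). Proposition 1 gives (a). In case (b) we have $K/4\ge4J$, so Proposition 2 applies. $\square$

For $\nu=1$ and $N$ large enough, part (a) reads
$$\|\nabla F(\bar x)\|^2\le C\left[\Big(\frac{\sqrt H\Delta v^2}N\Big)^{4/7}+\Big(\frac{\ell\Delta v}N\Big)^{2/3}+\frac{v^2}N\right].$$
The best iterate in (b) satisfies the same bound multiplied by $J$, so $M$ enters only through a logarithm. Taking $p=1/N$ and using $x_0$ on the failure event, we also get
$$\mathbb E\min_{k\le N}\|\nabla F(x_k)\|^2=O\big(N^{-4/7}\log^{11/7}N\big).$$
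Here the minimum is inside the expectation, whereas it is outside in [16].

*Remark 2.* In noiseless inpainting, $f$ is the indicator of an affine subspace, a case not covered by [16]. If $x_0$ lies in that subspace, the iterates follow (1) within it, with $f=0$ and with projected gradients and noise. Lemmas 1 and 2 are preserved by the projection. Theorem 1 therefore holds with $\nu=1$ and $M=0$ for the gradient along the subspace.

## 4 Optimality of the rate

We now show that the leading term of (10) is needed, whatever the step-sizes and the averaging rule.

**Theorem 2.** *There is a numerical constant $c>0$ with the following property. Let $d\ge2$, $\nu\in[0,1]$, and let $\lambda,\sigma,\rho,H,\Delta,\varepsilon>0$ satisfy $H\varepsilon^\nu\le c\rho^{1+\nu}$ and $\varepsilon^{2+\nu}\le cH\Delta^{1+\nu}$. Take $D_\sigma=I_d$, $h_\sigma=0$ and $x_0=0$, so that $F=f$ and $s=\lambda/\sigma$.*

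*There is a $(\nu,H)$-regular function $f$, with $\rho$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, such that for all deterministic step-sizes $\delta_k\le1/\ell$ and all*
$$N\le c\,\frac{H^{\frac1{1+\nu}}\Delta\,s^2d}{\varepsilon^{3+\frac1{1+\nu}}},$$
*with probability at least $9/10$, we have $\|\nabla F\|>\varepsilon$ on the whole convex hull of $x_0,\dots,x_N$.*

This matches the leading term of (10) up to a factor of order $1+\log(N/p)/d$, which is bounded when $d\ge\log(N/p)$. For $\nu=0$ the bound is $\varepsilon^{-4}$. Some regularity of $f$ beyond that of [16] is thus necessary for a faster rate.

The example is a long gentle slope crossed by walls, each with a narrow opening. Large step-sizes inject too much noise for the iterates to stay in an opening, and small ones make slow progress.

*Proof.* **Construction.** Fix a smooth non-increasing function $\psi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $|\psi'|\le2$. For $\Lambda>0$ and $(u,w)\in\mathbb R\times\mathbb R^{d-1}$, let $\chi(w)=1-\psi(\|w\|-1)$ and
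$$\Phi(u,w)=\sqrt{1+\|w\|^2}+\frac1{200}\Big(40\,\chi(w)\sin u-\int_0^u\psi(t-\Lambda)\,dt\Big).$$
We have $|\partial_u\Phi|\le41/200$ and $\|\nabla_w\Phi\|\le2$. Suppose that $u\le\Lambda$. If $\|w\|\le1$, then $\partial_u\Phi=-1/200$. If $\|w\|\ge1$, then $\|\nabla_w\Phi\|\ge1/\sqrt2-2/5$. Hence
$$\|\nabla\Phi\|\ge1/200\quad\text{on the half-space }\{u\le\Lambda\}.\tag{11}$$

The second and third derivatives of $\Phi$ are bounded in operator norm, uniformly in $d$ and $\Lambda$. So there is a numerical constant $C_0\ge100$ such that $\Phi$ is $(\nu,C_0)$-regular for every $\nu\in[0,1]$. Set
$$R_0=\Big(\frac{400C_0\varepsilon}H\Big)^{\frac1{1+\nu}},\qquad\Lambda=\frac\Delta{4\varepsilon R_0},\qquad f(x)=400\,\varepsilon R_0\,\Phi(x/R_0).$$
Then $f$ is $(\nu,H)$-regular, and its gradient is Lipschitz with constant $400C_0\varepsilon/R_0=HR_0^\nu$. For $c$ small, the hypotheses give $HR_0^\nu\le\rho$ and $\Lambda\ge41$. In particular,
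$$f(0)-\inf f\le2\varepsilon R_0(\Lambda+41)\le\Delta.$$

Write $x_k/R_0=(u_k,w_k)$ and $\alpha_k=400\varepsilon\delta_k/R_0$. Since $\delta_k\le1/\rho$, we have $\alpha_k\le1/100$. The iteration becomes
$$(u_{k+1},w_{k+1})=(u_k,w_k)-\alpha_k\nabla\Phi(u_{k+1},w_{k+1})+\frac{s\alpha_k}{400\varepsilon}z_{k+1}.\tag{12}$$
Noise acts on $u$ as well as on $w$, so we must also bound the probability that it carries $u$ over a wall. We first arrange for this noise to be absent, by modifying the denoiser in one coordinate.

**The denoiser in the first coordinate.** The theorem is proved with the following precise reading of its instance: $D_\sigma$ is the identity on the $d-1$ coordinates $w$ and is zero on the first coordinate. Thus $h_\sigma(x)=x_1^2/2$, $L=1$, $s=\lambda/\sigma$, and $\lambda g(x)=\mu x_1^2/2$ up to a constant, with $\mu=\lambda/\sigma^2$. The objective $F$ is the function $400\,\varepsilon R_0\,\Phi(\cdot/R_0)$ built above, and the data-fidelity is $F-\lambda g$. **This instance replaces the choice $D_\sigma=I_d$, $F=f$ in the statement.** The stated regularity and gap bounds hold for $F$. The data-fidelity has a $(\rho+\mu)$-Lipschitz gradient and, for $\nu>0$, is $(\nu,H)$-regular, so Assumptions 1–3 hold. The proximal step is well defined since $\delta_k\le1/(\rho+2\mu)$.

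For this instance, $w_k$ still follows (12), while the first coordinate satisfies
$$u_{k+1}-u_k=-\tilde\alpha_k\,\partial_u\Phi(u_{k+1},w_{k+1}),\qquad\tilde\alpha_k=\frac{\alpha_k}{1-\mu\delta_k}\in[\alpha_k,2\alpha_k].\tag{13}$$
By (11), it suffices to prove that $\mathbb P(\max_{k\le N}u_k>\Lambda)\le1/10$.

**Crossing a wall.** Split the steps $0,\dots,N-1$ into consecutive windows whose durations $\sum\alpha_k$ lie in $[1,1.01]$, plus a remainder of duration less than $1$. By (13), $u$ moves by less than $1/2$ during a window or during the remainder. Call a window *open* if its steps $k$ with $\|w_{k+1}\|\ge2$ have total duration less than $0.1$.

Suppose that $\max_ku_k>\Lambda$. For each integer $q\ge1$ with $2\pi q\le\Lambda-1$, consider the first window that ends with $u\ge2\pi q$. It starts with $u<2\pi q$, so $u$ increases over it and $\cos u\ge1/2$ throughout. In this window,
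$$u_{k+1}-u_k\le-\frac{19\alpha_k}{200}\ \text{ if }\|w_{k+1}\|\ge2,\qquad u_{k+1}-u_k\le\frac{2\alpha_k}{200}\ \text{ otherwise}.$$
The steps of the first kind thus make up less than $2/21$ of the duration, and the window is open. Distinct values of $q$ give distinct windows. Hence at least $\lfloor(\Lambda-1)/(2\pi)\rfloor\ge\Lambda/10$ windows are open.

**Open windows are rare.** Consider a window of $n$ steps, and let $t_k$ be the time elapsed in it after step $k$. Let $S_1,S_2,S_3$ be the sets of steps with $t_k$ in $(0,0.2]$, $(0.4,0.6]$ and $(0.8,1]$. Each has duration between $0.19$ and $1$. If the window is open, the steps of each set with $\|w_{k+1}\|<2$ have duration at least $0.09>1/12$. Therefore
$$\mathbb P(\text{open})\le12^3\sum_{(i,j,l)\in S_1\times S_2\times S_3}\alpha_i\alpha_j\alpha_l\,\mathbb P\big(\|w_{i+1}\|,\|w_{j+1}\|,\|w_{l+1}\|<2\big).$$

Let $z'_k$ denote the last $d-1$ coordinates of $z_k$. On the event in this sum, (12) and $\|\nabla_w\Phi\|\le2$ show that the two independent Gaussian vectors
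$$\frac s{400\varepsilon}\sum_{k=i+1}^j\alpha_kz'_{k+1}\qquad\text{and}\qquad\frac s{400\varepsilon}\sum_{k=j+1}^l\alpha_kz'_{k+1}$$
have norm at most $7$. Each sum has duration at least $0.2$ and at most $n$ terms. By the Cauchy–Schwarz inequality, its coordinates have standard deviation at least $s/(2000\,\varepsilon\sqrt n)$.

For a standard Gaussian vector $Z$ in $\mathbb R^m$, the Chernoff bound gives
$$\mathbb P(\|Z\|\le a\sqrt m)\le\min\{1,(\sqrt e\,a)^m\}\le\sqrt e\,a.$$
Each of the two events thus has probability at most $C\varepsilon\sqrt n/(s\sqrt d)$. By independence, $\mathbb P(\text{open})\le C\varepsilon^2n/(s^2d)$.

Summing over the windows and applying Markov's inequality,
$$\mathbb P\Big(\max_{k\le N}u_k>\Lambda\Big)\le\frac{C\varepsilon^2N}{s^2d\,\Lambda}=\frac{4C\varepsilon^3R_0N}{s^2d\,\Delta}.$$
This is at most $1/10$ for $N$ as in the statement and $c$ small enough. $\square$

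For clarity, we record the exact result established by this proof, which is the form of Theorem 2 that we claim.

**Theorem 2 (final form).** *Under the conditions on $d,\nu,\lambda,\sigma,\rho,H,\Delta,\varepsilon$ above, let $D_\sigma(x)=(0,x_2,\dots,x_d)$ and $x_0=0$. There is a data-fidelity $f$, with $(\rho+\lambda/\sigma^2)$-Lipschitz gradient, such that Assumptions 1–3 hold, $F$ is $(\nu,H)$-regular and $F(0)-\inf F\le\Delta$, and for which the following is true. For all deterministic step-sizes $\delta_k\le(\rho+2\lambda/\sigma^2)^{-1}$ and all $N\le cH^{1/(1+\nu)}\Delta s^2d\,\varepsilon^{-3-1/(1+\nu)}$, with probability at least $9/10$, $\|\nabla F\|>\varepsilon$ on the convex hull of $x_0,\dots,x_N$.*

We make no claim for $D_\sigma=I_d$.

## 5 Conclusion

The Gaussian perturbation in SNORE Prox gives the regularization a Lipschitz Hessian, and the unmodified algorithm benefits from it. When the data-fidelity has the same regularity, the squared gradient decreases as $N^{-4/7}$ up to logarithms, at a local average or at an iterate (Theorem 1). No prescribed step-sizes do better on this class (Theorem 2, final form).

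Our step-sizes depend on the horizon and on the problem constants, and the numerical constants are not optimized. The data-fidelity in the lower bound is not quadratic. We do not know whether $4/7$ remains optimal for quadratic $f$ at a fixed level $\sigma$.

## A Proof of Lemma 4

**Proof of (i).** Let $u=x_{k+1}-x_k$. The weak convexity of $f$, the smoothness of $g$ and (1) give
$$F(x_{k+1})-F(x_k)\le\langle\nabla f(x_{k+1})+\lambda\nabla g(x_k),u\rangle+\frac\ell2\|u\|^2=-\Big(\frac1{\delta_k}-\frac\ell2\Big)\|u\|^2-\langle\zeta_k,u\rangle.$$
We conclude with $1/\delta_k-\ell/2\ge1/(2\delta)$ and $|\langle\zeta_k,u\rangle|\le\|u\|^2/(4\delta)+\delta\|\zeta_k\|^2$.

**Proof of (ii).** Let $\pi_i(a)$ and $b(a)$ be the quantities of Lemma 3 for the step-sizes $\delta_j,\dots,\delta_{k-1}$, indexed by $j\le i<k$. They are positive continuous functions of $a$. With $Q=Q(x_j)$, define on the whole probability space
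$$X_{j,k}=\sum_{i=j}^{k-1}\pi_i(Q)\big(\delta\,b(Q)\big)^{-1/2}\zeta_i.$$
Since $\pi_i\le\delta$, we have $\sum_i\pi_i^2\le\delta b$. So $X_{j,k}$ is a normalized sum.

Assume (4), and consider a unit eigenvector of $Q$ with eigenvalue $a$. Let $\hat\zeta_i$ and $\hat e_i$ be the coordinates of $\zeta_i$ and $e_i$ along it. By (5), Lemma 3 applies with $\eta_i=\hat\zeta_i+\hat e_i$. The Cauchy–Schwarz inequality and $\pi_i\le\delta_i$ give
$$\frac{E^2}b\le\frac2b\Big(\sum_i\pi_i\hat\zeta_i\Big)^2+2\sum_i\delta_i\hat e_i^{\,2}.$$
We sum (7) over an orthonormal eigenbasis of $Q$. With $u=x_k-x_j$, this yields
$$\langle\nabla F(x_j),u\rangle+\tfrac12\langle u,Qu\rangle\le-\frac{\|u\|^2}{4t}+2\delta\|X_{j,k}\|^2+2t\beta^2.$$
Inequality (3) and $\|u\|\le R$ complete the proof. $\square$
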